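\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Pm}{\mathbb{P}_m}
\newcommand{\Gm}{\mathbb{G}_m}
\newcommand{\Tn}{\mathcal{T}_n}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dto}{\xrightarrow{d}}

\title{A Short Proof of the Validity of a T-test for Comparing
Value Functions of Individualized Treatment Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two individualized treatment regimes can be compared by fitting the regimes and
the propensity score on a training set and estimating their values on a test
set. Lu \textit{et al.}\ derived the normal limit of the estimated difference
and based a t-test on it. We give a short, elementary proof of their result,
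including consistency of the variance estimate. It rests on one exact identity
and one observation: the ratio of the true to the fitted propensity score tends
to one at all test points simultaneously. We also make explicit the regularity
conditions that the original statement leaves implicit.
\end{abstract}

\section{Introduction}

A treatment that helps one patient may do little for another. An individualized
treatment regime (ITR) therefore chooses treatment from a patient's covariates,
and it is judged by its value, the mean outcome in a population that follows
it~\cite{qm}. To choose between two ITRs, one needs the sampling distribution of
the difference of their estimated values. With observational data, this
distribution also reflects the error in the fitted propensity score.
Lu \textit{et al.}~\cite{lu} showed that, for the normalized inverse propensity
weighted estimator on an independent test set, it is asymptotically normal, with
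one variance term for the test set and one for the training set.

There are several routes to results of this kind. The proof in~\cite{lu}, the
only one we know of for this particular statement, splits the error into four
terms. In two of them the fitted propensity score is replaced by the true one
inside an empirical process, and in the other two its reciprocal is linearized
inside a population expectation. The replacements, and the consistency of the
variance estimate, are left to standard arguments. The estimating equation
approach~\cite{nm,ld} uses a Taylor expansion and a uniform law of large numbers
for the derivative; in its usual form it treats a fixed rule. The sample
splitting lemma of Kennedy \textit{et al.}~\cite{kbg} bounds the empirical
process terms by conditioning on the training set. It still calls for mean
square convergence of the fitted weights and a separate expansion of the bias.
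Fava~\cite{fava} treats general split-sample Z-estimators through a limit
theorem for empirical processes. There the estimand depends on the fitted model,
so the bias again has to be expanded separately. Each route integrates the
reciprocal of a perturbed propensity score over the whole population, and so
must control it where that score is small.

In this paper, we evaluate that reciprocal only at the test points, where it can
be removed by taking a maximum. As a result: 1) a single exact identity replaces
the four-term decomposition; 2) there is no empirical process remainder and no
population bias to expand; 3) the fitted weights need no upper bound or moment
condition; and 4) the lemma that gives the limit law also gives consistency of
the variance estimate. The ingredients are classical. Centering a ratio at its
target is the usual first step for ratio estimators, and conditioning on the
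training set is as in~\cite{kbg}. Expanding a reciprocal uniformly over a
sample, because the largest of $m$ square integrable observations is
$o_P(\sqrt m)$, is a device we take from Owen~\cite{owen}; it also appears in
the proof of local asymptotic normality~\cite[Theorem~7.2]{vdv}. Ma and
Wang~\cite{mw} use related sample maxima for trimmed weighting estimators. Our
contribution is to show that these steps suffice here.

Section~2 states the assumptions and results. Section~3 gives two examples that
explain how the statement in~\cite{lu} has to be read, and Section~4 concludes.
The proofs are in Appendix~A.

\section{Methods}

Let $Z=(X,A,Y)$ have law $P$, with covariates $X$, treatment $A\in\{0,1\}$ and
outcome $Y$. The test set $Z_1,\dots,Z_m$ is an i.i.d.\ sample from $P$. It is
independent of the training information $\Tn$, which consists of $n$ individuals
and any random numbers used in fitting. Throughout, $m,n\to\infty$ and $m/n$ has
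a finite limit, possibly zero.

A function is \emph{trained} if it is a jointly measurable function of $\Tn$ and
$Z$. For such a function, $Pf$ integrates over $Z$ only, and
\[
\Var(f)=Pf^2-(Pf)^2,\qquad \Pm f=\frac1m\sum_{i=1}^m f(Z_i),\qquad
\Gm f=\sqrt m\,(\Pm f-Pf).
\]
The symbols $\Pr$ and $E$ refer to all sources of randomness. The rules
$\hat d_{1,n}$ and $\hat d_{2,n}$ are trained maps from covariates to $\{0,1\}$,
with no restriction on their complexity.

\subsection{Propensity Score}

Let $\pi_0=\pi(A|X,\theta_0)$ be the true propensity score and
$\hat\pi_n=\pi(A|X,\hat\theta_n)$ its training set estimate, both positive for
each treatment. Put $\xi_n=\sqrt n(\hat\theta_n-\theta_0)$. The following are
the three assumptions of~\cite{lu}. That paper states no moment conditions and
names no norm for the remainder in the first assumption, although its proof
integrates this remainder. We use the weighted mean square
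\[
\|f\|^2=P(|f|^2/\pi_0^2).
\]
Under the usual condition that $\pi_0$ is bounded away from zero, this is
equivalent to the $L^2(P)$ norm in Assumption~3 of~\cite{lu}. The weight lets us
dispense with that condition.

\begin{assumption}\label{a1}
There is a fixed vector function $\phi_0(A,X)$, with $\|\phi_0\|<\infty$, such
that
\[
\sqrt n(\hat\pi_n-\pi_0)=\xi_n^T\phi_0+R_n,\qquad \|R_n\|=o_P(1).
\]
\end{assumption}

\begin{assumption}\label{a2}
$\xi_n\dto N(0,\Sigma_0)$, and $\hat\Sigma_n=\Sigma_0+o_P(1)$.
\end{assumption}

\begin{assumption}\label{a3}
The trained function $\hat\phi_n$ satisfies $\|\hat\phi_n-\phi_0\|=o_P(1)$.
\end{assumption}

A known propensity score is the case in which $\xi_n$, $\phi_0$, $\hat\phi_n$
and $\hat\Sigma_n$ are zero. Appendix~A checks the assumptions for logistic
regression and shows that other choices of norm also suffice.

\subsection{Value Function}

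Write
\[
w_j=\frac{1\{A=\hat d_{j,n}(X)\}}{\pi_0},\qquad \rho=\frac{\pi_0}{\hat\pi_n}.
\]
Conditioning on $X$ gives $Pw_j=1$. The value of rule $j$ and its estimate are
\[
V_j=V_0(\hat d_{j,n})=P(w_jY),\qquad
\hat V_j=\hat V_m(\hat d_{j,n})=\frac{\Pm(\rho w_jY)}{\Pm(\rho w_j)},
\]
with $0/0=0$. We assume throughout that $P\{(1+Y^2)/\pi_0^2\}<\infty$. This says
exactly that the weight and the weighted outcome have finite variance under each
of the two constant rules.

\subsection{Variance for the Value Function}

Let $s=\phi_0/\pi_0$ and $r=R_n/\pi_0$. As in~\cite{lu}, define
\[
U_j=w_j(Y-V_j),\qquad W_j=P(sU_j),
\]
so that $PU_j=0$. Dividing the equation in Assumption~\ref{a1} by
$\sqrt n\,\hat\pi_n$ gives $\rho=1-n^{-1/2}\rho\,(\xi_n^Ts+r)$. We multiply by
$\sqrt m\,U_j$ and average over the test set. Since
$\Pm(\rho U_j)=\Pm(\rho w_j)(\hat V_j-V_j)$, the result is the exact identity
\begin{equation}\label{identity}
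\Pm(\rho w_j)\,\sqrt m(\hat V_j-V_j)
=\Gm U_j-\sqrt{m/n}\,\bigl\{\xi_n^T\,\Pm(\rho sU_j)+\Pm(\rho rU_j)\bigr\}.
\end{equation}
The ratio $\rho$ now occurs only in three averages, and we need their limits but
no rates. A law of large numbers is therefore enough.

\begin{lemma}\label{lem}
Let Assumptions~\ref{a1} and~\ref{a2} hold, let $f$ be trained, and let
$k\in\{0,1,2\}$.
\begin{itemize}
\item[(a)] If $|f|\le G$ for a fixed $G$ with $PG<\infty$, then
$\Pm(\rho^kf)=Pf+o_P(1)$.
\item[(b)] If $P|f|=o_P(1)$, then $\Pm(\rho^kf)=o_P(1)$.
\end{itemize}
\end{lemma}

The lemma replaces the three averages by $1$, $W_j$ and $0$. This yields
Equation~(4) of~\cite{lu}, for arbitrary trained rules:
\begin{equation}\label{expansion}
\sqrt m(\hat V_j-V_j)=\Gm U_j-\sqrt{m/n}\;\xi_n^TW_j+o_P(1).
\end{equation}

The quantities $\Var(U_j)$ and $W_j$ depend on the training set through the
rule, whereas the limit laws in~\cite{lu} treat them as constants. Accordingly,
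we call a pair $(U,W)$ \emph{stable} if $\Var(U)$ and $\sqrt{m/n}\,W$ converge
in probability to constants. The pairs below are stable if the rules are fixed,
or if $P(\hat d_{j,n}\ne d_j)=o_P(1)$, at any rate, for some fixed rules $d_j$.

\begin{proposition}\label{p1}
Under Assumptions~\ref{a1} and~\ref{a2}, if $(U_j,W_j)$ is stable, then
\[
\sqrt m(\hat V_j-V_j)\dto N(0,\sigma_0^2),
\]
where $\sigma_0^2$ is the limit in probability of
$\Var(U_j)+\frac mnW_j^T\Sigma_0W_j$.
\end{proposition}

The plug-in estimates of $U_j$ and $W_j$ are
\[
\hat U_j=\rho w_j(Y-\hat V_j),\qquad
\hat W_j=\Pm(\hat\phi_n\hat U_j/\hat\pi_n).
\]
Any other consistent estimate of $V_j$ may be used to center $\hat U_j$.

\subsection{Comparison Between Value Functions}

Let $U=U_1-U_2$ and $W=W_1-W_2$, and define $\hat U$ and $\hat W$ in the same
way. Put
\[
S_n=\sqrt m(\hat V_1-\hat V_2-V_1+V_2),\qquad
B_n=\sqrt{m/n}\;\xi_n^TW,\qquad
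T_n^2=\Var(U)+\frac mnW^T\Sigma_0W.
\]
The second assertion below is the main result of~\cite{lu}.

\begin{proposition}\label{p2}
Under Assumptions~\ref{a1} and~\ref{a2}, for arbitrary trained rules and every
real $u$,
\begin{equation}\label{cf}
E\,e^{\ii uS_n}=E\exp\{-\ii uB_n-u^2\Var(U)/2\}+o(1).
\end{equation}
In particular, if $(U,W)$ is stable and $T_0^2$ is the limit in probability of
$T_n^2$, then
\[
S_n\dto N(0,T_0^2).
\]
\end{proposition}

Equation~\eqref{cf} also shows exactly how far the normal limit extends. Suppose
only that the two summands of $T_n^2$ have constant limits $v$ and $\tau^2$. The
right side of~\eqref{cf} is then $e^{-u^2v/2}Ee^{-\ii uB_n}+o(1)$. Hence
$S_n\dto N(0,v+\tau^2)$ if and only if $B_n\dto N(0,\tau^2)$.

The variance estimate and test statistic of~\cite{lu} are
\[
\hat T_m^2=\Pm(\hat U-\Pm\hat U)^2+\frac mn\hat W^T\hat\Sigma_n\hat W,\qquad
t=\frac{\sqrt m(\hat V_1-\hat V_2)}{\hat T_m}.
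\]
Under the null hypothesis $V_1=V_2$, we have $t=S_n/\hat T_m$.

\begin{proposition}\label{p3}
Under Assumptions~\ref{a1}--\ref{a3}, $\hat T_m^2=T_n^2+o_P(1)$ for arbitrary
trained rules. Moreover, $S_n/\hat T_m\dto N(0,1)$ in each of the following
cases:
\begin{itemize}
\item[(a)] $(U,W)$ is stable and $T_0^2>0$;
\item[(b)] $1/\Var(U)=O_P(1)$, and either the propensity score is known or
$m/n\to0$.
\end{itemize}
The same holds for a single rule, with each difference replaced by the
corresponding quantity for that rule.
\end{proposition}

\subsection{Multiple Imputation}

Imputations of the training set can be included in $\Tn$, so the results apply
to them whenever Assumptions~\ref{a1}--\ref{a3} hold. For an incomplete test
set, Lu \textit{et al.}\ pool the completed-data estimates by Rubin's
rules~\cite{rubin}. That step depends on the imputation model and is not part of
their propositions, and we make no claim about it.

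\section{Examples}

The following examples show that the statement in~\cite{lu} is false if the
remainder is controlled only pointwise, or if stability is simply omitted. In
both, $m=n$, $Y=X$, and $A$ is a fair coin independent of $X$.

\paragraph{A pointwise remainder.}
Let $X$ be uniform on $(0,1)$, let
$\pi(1|x,\theta)=\frac12-\frac14\,1\{x<|\theta|^{1/2}\}$, and let $\theta_0=0$.
Take $\hat\theta_n=2\bar A_n-1$, where $\bar A_n$ is the treated fraction of the
training set, so that $\xi_n\dto N(0,1)$. With $\phi_0=\hat\phi_n=0$, we have
$R_n(a,x)=o_P(1)$ at every $(a,x)$. Let rule 1 treat everyone, and put
$h=|\hat\theta_n|^{1/2}$. Then $\rho=1+1\{X<h\}$ when $A=1$, and Chebyshev's
inequality given $\Tn$ yields
\[
\Pm(\rho w_1)=1+o_P(1),\qquad \Pm(\rho U_1)=-h(1-h)/2+O_P(m^{-1/2}).
\]
As $h=n^{-1/4}|\xi_n|^{1/2}$, it follows that
$\sqrt m(\hat V_1-V_1)\to-\infty$ in probability.

\paragraph{An unstable pair of rules.}
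Let $X$ be uniform on $\{-1,1\}$, and fit an intercept-only logistic model by
maximum likelihood. Assumptions~\ref{a1}--\ref{a3} hold with $\theta_0=0$,
$s=A-\frac12$ and $\Sigma_0=4$. Let $\eta=1$ if $\hat\theta_n\ge0$ and $\eta=-1$
otherwise. Set $\hat d_{1,n}(x)=1\{x=\eta\}$ and $\hat d_{2,n}=1-\hat d_{1,n}$.
Then
\[
V_1=V_2=0,\qquad U=2\eta(2A-1),\qquad W=\eta,\qquad T_n^2=8,\qquad B_n=|\xi_n|.
\]
By~\eqref{cf}, $S_n\dto2N_1-2|N_2|$ for independent standard normal $N_1$ and
$N_2$. This limit is negative with probability $3/4$, so it is not $N(0,8)$.
He and Yan~\cite{hy} exhibit non-normal limits for learned rules in the related
setting of cross-fitting.

\section{Discussion}

The expansion, the two limit laws and the variance estimate of~\cite{lu} all
follow from identity~\eqref{identity}, Lemma~\ref{lem} and the central limit
theorem. The rules enter the expansion only through $Pw_j=1$ and
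$0\le w_j\le1/\pi_0$, which is why their complexity is irrelevant. In a
randomized trial, Proposition~\ref{p3}(b) shows that they need not converge at
all.

Like the original result, ours requires a correctly specified propensity model.
The t-test also requires a nondegenerate variance, which excludes two rules that
converge to the same limit.

\appendix
\section{Proofs}

Let $F=\{1+P(|Y|/\pi_0)+|Y|\}/\pi_0$. This fixed function satisfies
$PF^2<\infty$, and it bounds $w_j$ and $|U_j|$ for every rule, because
$|V_j|\le P(|Y|/\pi_0)$. By Assumption~\ref{a1}, $P|s|^2<\infty$ and
$Pr^2=o_P(1)$.

\medskip\noindent\textbf{Proof of Lemma~\ref{lem}}
\begin{proof}
First let $k=0$, and condition on $\Tn$. For (a), split $f$ according to whether
$G\le m^{1/4}$, and bound the first piece by its standard deviation:
\[
E|\Pm f-Pf|\le m^{-1/4}+2P(G\,1\{G>m^{1/4}\})\to0.
\]
For (b), Markov's inequality gives
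$\Pr(\Pm|f|>\varepsilon)\le E\min(1,P|f|/\varepsilon)\to0$. In both cases
$\Pm|f|=O_P(1)$.

Next, $1/\rho-1=n^{-1/2}(\xi_n^Ts+r)$, so
\[
\max_{i\le m}\Bigl|\frac1{\rho(Z_i)}-1\Bigr|
\le\sqrt{\frac mn}\,\Bigl\{|\xi_n|\max_{i\le m}\frac{|s(Z_i)|}{\sqrt m}
+(\Pm r^2)^{1/2}\Bigr\}=o_P(1).
\]
Here $\xi_n=O_P(1)$, $\Pm r^2=o_P(1)$ by the case $k=0$, and the union bound
gives
\[
\Pr\Bigl(\max_{i\le m}|s(Z_i)|>\varepsilon\sqrt m\Bigr)
\le\varepsilon^{-2}P\bigl(|s|^2\,1\{|s|>\varepsilon\sqrt m\}\bigr)\to0.
\]
Therefore
$|\Pm(\rho^kf)-\Pm f|\le\max_{i\le m}|\rho(Z_i)^k-1|\cdot\Pm|f|=o_P(1)$.
\end{proof}

\noindent\textbf{Proof of Equation~(\ref{expansion})}
\begin{proof}
We have $w_j\le F$ and $|sU_j|\le|s|F$. By Cauchy--Schwarz, $P(|s|F)<\infty$ and
$P|rU_j|\le P(|r|F)=o_P(1)$. Lemma~\ref{lem}, applied to each coordinate, gives
\[
\Pm(\rho w_j)=1+o_P(1),\qquad \Pm(\rho sU_j)=W_j+o_P(1),\qquad
\Pm(\rho rU_j)=o_P(1).
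\]
Substituting in~\eqref{identity} proves~\eqref{expansion}, since $m/n$ and $W_j$
are bounded, $\xi_n=O_P(1)$, and $E(\Gm U_j)^2\le PF^2$.
\end{proof}

\noindent\textbf{Proof of Propositions~\ref{p1} and~\ref{p2}}
\begin{proof}
By~\eqref{expansion}, $S_n=\Gm U-B_n+o_P(1)$. Given $\Tn$, the term $B_n$ is
constant and the $U(Z_i)$ are i.i.d.\ with mean zero. Also $|U|\le G$ with
$G=2F$. The textbook proof of the central limit theorem now gives
\begin{equation}\label{clt}
\begin{split}
\bigl|E(e^{\ii u\Gm U}\mid\Tn)-e^{-u^2\Var(U)/2}\bigr|
&\le m\,\bigl|Pe^{\ii uU/\sqrt m}-e^{-u^2\Var(U)/(2m)}\bigr|\\
&\le P\min\Bigl(u^2G^2,\frac{|u|^3G^3}{\sqrt m}\Bigr)+\frac{u^4(PG^2)^2}{m}.
\end{split}
\end{equation}
The first line uses $|a^m-b^m|\le m|a-b|$ for $|a|,|b|\le1$. The second uses
$|e^{\ii x}-1-\ii x+x^2/2|\le\min(x^2,|x|^3)$ and $|e^{-y}-1+y|\le y^2$ for
$y\ge0$. The final bound is not random, and it tends to zero by dominated
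convergence. Multiplying by $e^{-\ii uB_n}$ and taking expectations
proves~\eqref{cf}.

Suppose that $\Var(U)\to v$ and $\sqrt{m/n}\,W\to b$ in probability. By
Slutsky's theorem $B_n\dto N(0,b^T\Sigma_0b)$, so the right side of~\eqref{cf}
tends to $\exp\{-u^2(v+b^T\Sigma_0b)/2\}=\exp(-u^2T_0^2/2)$. This proves
Proposition~\ref{p2}. For Proposition~\ref{p1}, read $(U_j,W_j)$ for $(U,W)$.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{p3}}
\begin{proof}
Put $e_j=\hat V_j-V_j=o_P(1)$ and $q=(\hat\phi_n-\phi_0)/\pi_0$. Then
\[
\hat U_j=\rho\,(U_j-e_jw_j),\qquad
\hat W_j=\Pm\{\rho^2(s+q)(U_j-e_jw_j)\}.
\]
Expand the products and take the scalars $e_j$ outside the averages.
Lemma~\ref{lem}(b) applies to the terms containing $q$, since
$P(|q|F)=o_P(1)$ by Assumption~\ref{a3} and Cauchy--Schwarz.
Lemma~\ref{lem}(a) applies to the others, with $G$ equal to $F$, $F^2$ or $|s|F$.
Thus, for $j,l\in\{1,2\}$,
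\[
\Pm\hat U_j=o_P(1),\qquad \Pm(\hat U_j\hat U_l)=P(U_jU_l)+o_P(1),\qquad
\hat W_j=W_j+o_P(1).
\]
As $W$ is bounded and $\hat\Sigma_n$ is consistent, $\hat T_m^2=T_n^2+o_P(1)$.
Case (a) follows by Slutsky's theorem.

In case (b), $\sqrt{m/n}\,W\to0$, so $S_n=\Gm U+o_P(1)$ and
$\hat T_m^2=\Var(U)+o_P(1)$. The bound~\eqref{clt} tends to zero uniformly for
bounded $u$. We may therefore use it at $u/\sqrt{\Var(U)}$, which is determined
by $\Tn$ and is $O_P(1)$. This gives $\Gm U/\sqrt{\Var(U)}\dto N(0,1)$, and
Slutsky's theorem applies again. The proof for a single rule is identical.
\end{proof}

\noindent\textbf{Remark on other norms.}
If $\hat\pi_n\ge c\,\pi_0$ for a constant $c>0$, the first moment conditions
$P(|s|F)<\infty$ and $P(|r|F)=o_P(1)$ can replace the two norm conditions in
Assumption~\ref{a1}. Indeed, $\rho$ is then bounded and
$P|\rho-1|\le c^{-1}n^{-1/2}(|\xi_n|P|s|+P|r|)=o_P(1)$. Hence
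$P(G|\rho^k-1|)=o_P(1)$ for every integrable $G\ge0$, and Lemma~\ref{lem}
follows from its case $k=0$. The remaining proofs are unchanged.
Assumption~\ref{a3} is used only through $P(|q|F)=o_P(1)$. Its unweighted form
$P|\hat\phi_n-\phi_0|^2=o_P(1)$ therefore suffices whenever
$P(F^2/\pi_0^2)<\infty$.

\medskip\noindent\textbf{Verification of the assumptions for logistic regression}
\begin{proof}
Let $\pi(a|x,\theta)=e^{a\theta^Tx}/(1+e^{\theta^Tx})$, with $\|X\|<\infty$ and
$P(XX^T)$ nonsingular. Assumption~\ref{a2} is the usual asymptotic normality of
the maximum likelihood estimator, with $\hat\Sigma_n$ the inverse of the average
observed information. The gradient
\[
\phi(a,x;\theta)=(2a-1)\,x\,\frac{e^{\theta^Tx}}{(1+e^{\theta^Tx})^2}
\]
is continuous in $\theta$ and bounded by $|x|$. Take
$\phi_0=\phi(\cdot\,;\theta_0)$ and $\hat\phi_n=\phi(\cdot\,;\hat\theta_n)$. By
dominated convergence,
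\[
\omega(\delta)=\Bigl\|\sup_{|\theta-\theta_0|\le\delta}
|\phi(\cdot\,;\theta)-\phi_0|\Bigr\|\to0\qquad\text{as }\delta\to0.
\]
Now $\|\hat\phi_n-\phi_0\|\le\omega(|\hat\theta_n-\theta_0|)$, and the mean
value theorem gives $\|R_n\|\le|\xi_n|\,\omega(|\hat\theta_n-\theta_0|)$. This
proves Assumptions~\ref{a1} and~\ref{a3}.
\end{proof}

Since $1/\pi_0\le1+e^{|\theta_0^TX|}$, all the moment conditions hold when $Y$
is bounded and the covariates are Gaussian or bounded. This includes the
complete-data simulation designs of~\cite{lu}.

\end{document}
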